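# Critical Dimensions for Internalized Two Stage Additive Estimators with Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how many regressors the two stage estimators of Kim, Linton and Hengartner (1999) and Martins-Filho and Yang (2004) can have the oracle property at an interior point. The components and the design density are twice continuously differentiable, the density is positive on $[0,1]^d$, and the errors are independent of the regressors and have all moments. First stage bandwidths range between $n^{-1/2}$ and a small constant, and the second stage bandwidth is of order $n^{-1/5}$. For symmetric, nonnegative, compactly supported kernels $K$, the property is attainable in all such models if and only if $d\le2$ when $K$ is Lipschitz with $\int K^2<K(0)$, if and only if $d\le3$ when $K$ is Lipschitz with $\int K^2=K(0)$, and if and only if $d\le4$ when $K$ is uniform. Past these limits the best worst-case distance to the oracle has exact order $n^{-2/(d+2)}$, $n^{-2/(d+1)}$ and $(\log n/n)^{2/d}$, respectively. The bounds hold simultaneously over the bandwidth range, so they cover every data driven choice from it.

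**Keywords and Phrases.** additive nonparametric regression; two stage estimation; oracle property; lower bounds; data driven bandwidths.

**JEL classifications.** C14.

## 1 Introduction

Let $Y$ be a scalar response and $X$ a vector of $d\ge2$ regressors that satisfy

$$E(Y|X=u)=\alpha+\sum_{l=1}^d m_l(u_l),\qquad E\,m_l(X_l)=0. \tag{1}$$

When the components have two derivatives, each can be estimated at the rate $n^{-2/5}$ whatever the value of $d$ (Stone, 1985). An estimator of $m_1$ has the *oracle property* if it differs by $o_p(n^{-2/5})$ from the smoother that would be used if the rest of (1) were known.

Kernel estimators for (1) include backfitting (Buja et al., 1989), marginal integration (Linton and Nielsen, 1995) and two stage procedures (Linton, 1997). The two stage estimator of Kim et al. (1999), called 2S1 below, applies one backfitting step to an internalized pilot. Martins-Filho and Yang (2004), henceforth MY, proposed a centered version, 2S2, and derived bias and variance approximations for both when $d=2$.

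The bias approximation in Theorem 2 of MY requires nonstochastic first stage bandwidths with $n(g_1g_2)^3\to\infty$. This excludes the order $n^{-1/5}$ used in their simulations, as well as the undersmoothing needed for the oracle property. MY also stress that the estimators' behavior under data driven bandwidths was unknown. For many regressors, Hengartner and Sperlich (2005) obtain optimal rates for internalized integration, using additional smoothness of the design density when it must be estimated. To our knowledge, the limits of the two stage estimators under the twice differentiable densities and nonnegative kernels of MY have not been determined.

We find these limits for three classes of compactly supported kernels, under the assumptions of Section 3. For the usual kernels, such as the Epanechnikov, the bivariate model is the only one in which a choice of bandwidths can guarantee the oracle property. A Lipschitz kernel tuned so that $\int K^2=K(0)$ gains one dimension. The uniform kernel, which the Lipschitz condition of MY rules out, gains two. In each case a matching lower bound holds, even if the bandwidths are picked from the admissible range after seeing the estimation error. These are bounds on the estimators and not on the model, since other procedures are oracle efficient for every fixed $d$ (Mammen et al., 1999; Horowitz et al., 2006).

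The first order effect behind these results is familiar in semiparametric estimation. Dividing by a kernel estimate creates a "leave-in" bias proportional to $K(0)$ and a nonlinearity bias proportional to $\int K^2$; see Ichimura and Linton (2005), Cattaneo et al. (2013) and Cattaneo and Jansson (2018). Delyon and Portier (2016) correct the nonlinearity in inverse density weighted sums. Our calculation for the uniform kernel rests on the classical formula for a binomial inverse moment (Chao and Strawderman, 1972). What we add is a two-sided analysis that remains valid when the kernel windows are nearly empty, the resulting classification, and lower bounds that no bandwidth selector in the range can evade.

Section 2 defines the estimators and Section 3 states the bounds. Section 4 constructs the process that attains the lower bound. Section 5 derives the critical dimensions and revisits the simulations of MY, and Section 6 concludes. Tables and proofs follow.

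## 2 Estimators under Study

We observe a random sample $\{(y_i,X_i)\}_{i=1}^n$ with $X_i=(X_{i1},\dots,X_{id})$. The density of $X_i$ is $f$. Its univariate and bivariate marginals are $f_l$ and $f_{1k}$, and $f_{-k}$ is the density of all coordinates but the $k$th. For a kernel $K$ write $K_g(v)=K(v/g)/g$, $R_K=\int K^2$ and $\mu_K=\int v^2K(v)dv$.

### 2.1 First Stage

Given $g=(g_1,\dots,g_d)$, let $\hat f(u)=n^{-1}\sum_i\prod_l K_{g_l}(X_{il}-u_l)$, and let $\hat f_{-k}$ be the same expression without the $k$th factor. The internalized smoother (Jones et al., 1994) of a vector $v$ in direction $k$ is

$$P_k[v](z)=\frac1n\sum_{j=1}^nK_{g_k}(X_{jk}-z)\,\hat w_{kj}\,v_j,\qquad \hat w_{kj}=\frac{\hat f_{-k}(X_j)}{\hat f(X_j)} .$$

For a function $\nu$ on $[0,1]^d$, $P_k[\nu]$ means that $v_j=\nu(X_j)$.

### 2.2 Second Stage

Fix $x\in(0,1)$. Let $s_1,\dots,s_n$ be the local linear weights at $x$ for the first regressor, with kernel $H$ and bandwidth $h$. Define

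$$m_1^{2S1}=\sum_i s_i\Big\{y_i-\bar y-\sum_{k\ge2}\big(P_k[y](X_{ik})-\bar y\big)\Big\},$$

$$m_1^{2S2}=\sum_i s_i\Big\{y_i-\bar y-\sum_{k\ge2}P_k[y-\bar y](X_{ik})\Big\}.$$

For $d=2$ these are the estimators in MY. The oracle estimator is

$$m_1^O=\sum_i s_i\Big\{y_i-\alpha-\sum_{k\ge2}m_k(X_{ik})\Big\}.$$

We write $\hat m_1$ for either two stage estimator. For 2S1 put $\nu(u)=\alpha+\sum_l m_l(u_l)$ and $\nu_k=\alpha+m_k$. For 2S2 use the same definitions with $\alpha$ deleted. In both cases

$$\int\nu(u)f_{-k}(u_{-k})\,du_{-k}=\nu_k(u_k). \tag{2}$$

## 3 Asymptotic Approximations and Bandwidth Selection

Throughout, $d\ge2$ is fixed.

**Assumption 1** *$K$ and $H$ are symmetric probability densities that vanish outside $[-1,1]$, and $H$ is Lipschitz on $\Re$. The kernel $K$ is of one of three types:*

- *I: $K$ is Lipschitz on $\Re$ and $R_K<K(0)$.*
- *II: $K$ is Lipschitz on $\Re$ and $R_K=K(0)$.*
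- *III: $K=\frac12 1_{[-1,1]}$.*

Every Lipschitz kernel that peaks at the origin is of type I. An example of type II is the density proportional to $(1-v^2)(1+tv^2)$ on $[-1,1]$, where $t\approx1.947$ is the positive root of $4t^2+3t=21$.

**Assumption 2** *$f$ is twice continuously differentiable on its support $[0,1]^d$, where $0<b_f\le f\le B_f$. Each $m_l$ is twice continuously differentiable on $[0,1]$. The errors $\epsilon_i=y_i-E(y_i|X_i)$ are independent of the regressors, have variance $\sigma^2>0$, and have finite moments of every order.*

**Assumption 3** *The bandwidths $(g,h)$ range over*

$$\mathcal B_n=[n^{-1/2},g_0]^d\times[c_1n^{-1/5},c_2n^{-1/5}],$$

*where $0<c_1<c_2$ are arbitrary and $g_0>0$ is a sufficiently small constant depending on $d$, $K$ and $f$.*

The bounds depend on $g$ through

$$\gamma=\max_l g_l,\qquad \lambda=ng_1\cdots g_d .$$

The first measures the amount of smoothing. The second is the order of the expected number of observations in a kernel window. Define

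$$\pi^+(\lambda)=\pi^-(\lambda)=\begin{cases}(1+\lambda)^{-1}&\text{for type I,}\\ (1+\lambda)^{-2}&\text{for type II.}\end{cases}$$

For type III define $\pi^+(\lambda)=e^{-\kappa\lambda}$ and $\pi^-(\lambda)=e^{-\lambda/\kappa}$. The constant $\kappa\in(0,1)$ comes from Lemma 1 and depends only on $d$, $b_f$ and $B_f$.

### 3.1 Upper Bound

**Theorem 1** *Let Assumptions 1-3 hold and let $\eta>0$.*

*(a) There is a constant $C$ such that, with probability tending to one, for all $(g,h)\in\mathcal B_n$,*

$$|\hat m_1-m_1^O|\le C\{\gamma^2+\pi^+(\lambda)\}+n^{-1/2+\eta}.$$

*(b) For types I and II and nonstochastic bandwidths with $\gamma\to0$ and $\lambda\to\infty$,*

$$\hat m_1-m_1^O=\frac{K(0)^d-R_K^d}{\lambda}\sum_{k\ge2}\int\frac{f_{1k}(x,u_k)\,f_{-k}(u_{-k})}{f_1(x)\,f(u)}\,\nu(u)\,du+o_p(\lambda^{-1})+O_p(\gamma^2+n^{-1/2+\eta}).$$

*Proof* See appendix.

### 3.2 Lower Bound

**Theorem 2** *Let $K$ and $H$ satisfy Assumption 1. There are a process satisfying Assumption 2, a point $x\in(0,1)$ and constants $g_0,c,\eta>0$ such that, with probability tending to one, for all $(g,h)\in\mathcal B_n$,*

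$$|\hat m_1-m_1^O|\ge c\{\gamma^2+\pi^-(\lambda)\}-n^{-2/5-\eta}.$$

*The process does not depend on $n$, and it is the same for 2S1 and 2S2.*

*Proof* See appendix.

The three types arise as follows. If $V$ has density $K$, then $K(V)$ has mean $R_K$. The term of order $\lambda^{-1}$ vanishes when this mean equals $K(0)$. The next term is then governed by the variance of $K(V)$, which is zero only when $K$ is flat on its support. For a flat kernel, all that remains is the probability of an empty window.

## 4 The Data Generating Process

Theorem 1(b) does not by itself give a lower bound, because a selector might cancel the $\lambda^{-1}$ term against the smoothing bias. It might also enlarge the bandwidths of irrelevant regressors. We therefore need a process in which smoothing in every direction is costly and has the same sign as the effect of sparse windows.

Take a nonzero infinitely differentiable function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. For an integer $J\ge2$, set

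$$\psi(v)=\sum_{i=1}^J\chi\big(4J(v-\tfrac12)-i\big)\quad\text{for }v\ge\tfrac12,\qquad\psi(1-v)=-\psi(v).$$

Then $|\psi|\le1$, the support of $\psi$ lies in $[1/8,7/8]$, and $\psi$ vanishes within $1/(4J)$ of $1/2$. The integrals $\int\psi^2$ and $\int\psi^4$ do not depend on $J$, whereas $\int\psi'^2=8J^2\int\chi'^2$. With $\vartheta=1/(8d)$, let

$$f(u)=1+\vartheta\,\psi(u_2)\sum_{l\ne2}\psi(u_l),\qquad y_i=\psi(X_{i2})+\epsilon_i, \tag{3}$$

where $\epsilon_i$ is standard normal and independent of $X_i$. All univariate marginals are uniform, $7/8\le f\le9/8$, $\alpha=0$ and $m_1=0$. We take any $x$ with $\psi(x)>0$. The proof fixes $J$ as a function of $d$, $K$ and $\chi$.

## 5 Results

For types I, II and III, respectively, define

$$d^*=3,\ 4,\ 5\qquad\text{and}\qquad\rho_n=n^{-2/(d+2)},\ n^{-2/(d+1)},\ (\log n/n)^{2/d}.$$

**Corollary 1** *Let Assumptions 1-3 hold.*

*(a) Take $g_1=\dots=g_d=C\rho_n^{1/2}$ with $C$ large. Then $\hat m_1-m_1^O$ is $o_p(n^{-2/5})$ if $d<d^*$, and $O_p(\rho_n)$ if $d\ge d^*$.*

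*(b) Let $d\ge d^*$. For the process of Theorem 2 there is $c>0$ such that*

$$P\Big(\inf_{(g,h)\in\mathcal B_n}|\hat m_1-m_1^O|\ge c\rho_n\Big)\to1,$$

*so no bandwidths in $\mathcal B_n$ yield the oracle property. If $d>d^*$, the same holds with $m_1(x)$ in place of $m_1^O$, and the rate $n^{-2/5}$ is itself lost.*

**Corollary 2** *Let Assumptions 1-3 hold. Let $(\hat g,\hat h)$ be data driven bandwidths that lie in $\mathcal B_n$ with probability tending to one, with $\hat h/h_n\to1$ in probability for a constant multiple $h_n$ of $n^{-1/5}$. If*

$$\hat\gamma^2+\pi^+(\hat\lambda)=o_p(n^{-2/5}), \tag{4}$$

*then $\hat m_1$ has the oracle property and*

$$\sqrt{nh_n}\Big(\hat m_1-m_1(x)-\tfrac12h_n^2\mu_Hm_1''(x)\Big)\xrightarrow{d}N\Big(0,\frac{\sigma^2R_H}{f_1(x)}\Big).$$

*For types I and II and the process of Theorem 2, (4) is also necessary for the oracle property.*

Table 1 summarizes the classification. In the bivariate setting of MY with a type I kernel, (4) says that $n^{1/5}\max(g_1,g_2)\to0$ and $n^{3/5}g_1g_2\to\infty$, and neither condition can be relaxed.

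The rule of MY uses bandwidths of order $n^{-1/5}$ in both stages, so that $\lambda\asymp n^{1-d/5}$. For the process (3) with a type I kernel, the error under this rule is of order $n^{-1/5}$ when $d=4$. When $d\ge5$ the estimators are inconsistent for all three types.

Theorem 1(b) also suggests an explanation for the large bias of 2S1 reported by MY. With two independent regressors, the leading terms for the two components add up to

$$\frac{2\{K(0)^2-R_K^2\}}{ng_1g_2}\int_{[0,1]^2}E(Y|X=u)\,du. \tag{5}$$

This term is negligible under their bandwidth condition and is absent from their approximation. Table 2 evaluates it at their reported bandwidths. With no fitted constants, it is within about 20 percent of all nine reported biases. The comparison is only illustrative, since MY use a Gaussian kernel, which Assumption 1 excludes, and their values of $\lambda$ are small. Centering replaces the integrand in (5) by $E(Y|X=u)-\alpha$. This can reduce the constant substantially, but by Corollary 1 it does not change the critical dimension.

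## 6 Conclusion

Under Assumptions 1-3, the two stage estimators can be guaranteed the oracle property for at most two, three or four regressors, according to the type of the first stage kernel. Centering and bandwidth selection within $\mathcal B_n$ cannot move these limits. Among the kernels considered, the uniform kernel gives the best first stage, and it requires no other change to the procedure. Our results do not cover signed kernels, kernels with unbounded support or with $R_K>K(0)$, or bandwidths outside $\mathcal B_n$.

## 7 Tables

TABLE 1. Classification under Assumptions 1-3

| First stage kernel | Cost of sparse windows | Oracle property for | $\rho_n$ |
|---|---|---|---|
| I: Lipschitz, $R_K<K(0)$ | $(1+\lambda)^{-1}$ | $d\le2$ | $n^{-2/(d+2)}$ |
| II: Lipschitz, $R_K=K(0)$ | $(1+\lambda)^{-2}$ | $d\le3$ | $n^{-2/(d+1)}$ |
| III: uniform | exponentially small in $\lambda$ | $d\le4$ | $(\log n/n)^{2/d}$ |

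TABLE 2. Formula (5) for the Gaussian kernel, with the average bias of 2S1 reported by MY in parentheses (independent regressors; their Tables 1 and 7.1-7.3)

| | $n=200$ | $n=350$ | $n=500$ |
|---|---|---|---|
| Model 1 | 0.197 (0.164) | 0.141 (0.119) | 0.113 (0.100) |
| Model 2 | 1.662 (1.510) | 1.210 (1.149) | 0.957 (0.923) |
| Model 3 | 2.419 (2.082) | 1.677 (1.595) | 1.397 (1.302) |

## 8 Appendix

The proofs use Lemmas 1 and 2, which are stated and proved at the end. We fix $k\ge2$ and often omit it from the notation.

A bar over a function denotes kernel smoothing in its arguments, with integration over the unit cube. For example, $\bar f=E\hat f$. Let

$$e_l(u_l)=\int_0^1K_{g_l}(v-u_l)\,dv\in[1/2,1],\qquad \mathcal I=\prod_l[g_l,1-g_l].$$

The complement of $\mathcal I$ in the cube has volume at most $2d\gamma$. If $\phi$ has two bounded derivatives, then

$$\bar\phi=\phi+O(\gamma^2)\ \text{ on }\mathcal I,\qquad\bar\phi=\{\phi+O(\gamma)\}\prod_le_l\ \text{ on }[0,1]^d. \tag{6}$$

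Put $\bar w=\bar f_{-k}/\bar f$, which is bounded above and away from zero. Define $\Delta$ by

$$E(\hat w_{k1}|X_1=u)=\bar w(u)\{1-\Delta(u)\}.$$

The bias of the pilot is

$$b_k(z)=EP_k[\nu](z)-\nu_k(z)=\int K_{g_k}(u_k-z)\,\bar w(1-\Delta)\,\nu f\,du-\nu_k(z). \tag{7}$$

For the second stage let $t_r=E[H_h(X_{11}-x)\{(X_{11}-x)/h\}^r]$ and

$$\omega(v)=H_h(v-x)\frac{t_2-t_1(v-x)/h}{t_0t_2-t_1^2}=H_h(v-x)\Big\{\frac1{f_1(x)}+O(h)\Big\}.$$

Then $\int\omega f_1=1$. Also, $ns_i$ equals $\omega(X_{i1})$ with each $t_r$ replaced by its sample version. Set

$$q_k(z)=\int\omega(v)f_{1k}(v,z)\,dv,\qquad\beta_k=\int_0^1q_kb_k .$$

The function $q_k$ has two uniformly bounded derivatives and tends uniformly to $f_{1k}(x,\cdot)/f_1(x)$.

Let $\tau=(1+\lambda)^{-1}$ for types I and II, and $\tau=e^{-\kappa\lambda}$ for type III. By Lemma 2(a), $\hat m_1-m_1^O$ equals $-\sum_k\beta_k$ up to an error of at most

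$$r_n=n^\varepsilon\{n^{-1/2}+n^{-2/5}(\gamma^{1/2}+\tau)\}.$$

For $0<\varepsilon\le1/50$ and $M\ge2$,

$$r_n\le n^{-\varepsilon}(\gamma^2+\tau^M)+3n^{\varepsilon-2/5-1/(5M)}. \tag{8}$$

To see this, treat the term in $\gamma$ according to whether $\gamma^{3/2}\ge n^{2\varepsilon-2/5}$, and the term in $\tau$ according to whether $\tau\ge n^{-1/(5M)}$.

**Theorem 1.** *Proof* By (7) and Fubini's theorem,

$$\beta_k=\Big\{\int\bar q_k\bar w\,\nu f-\int q_k\nu_k\Big\}-\int\bar q_k\bar w\,\nu f\,\Delta .$$

The product form of the kernel gives $\bar q_k\bar w=\overline{q_kf_{-k}}/\bar f$. By (6) this ratio is $q_kf_{-k}/f+O(\gamma^2)$ on $\mathcal I$. Off $\mathcal I$ the factors $e_l$ cancel, so the error there is $O(\gamma)$, on a set of volume $O(\gamma)$. With (2), the expression in braces is therefore $O(\gamma^2)$.

For types I and II, Lemma 1 gives

$$\int|\Delta|\le C\Big\{\pi^++\frac{\gamma}{1+\lambda}\Big\}\le C'(\pi^++\gamma^2).$$

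For type III it gives $\int|\Delta|\le\pi^+$. Hence $|\beta_k|\le C(\gamma^2+\pi^+)$.

Apply (8) with $M=2$ and $\varepsilon<\eta$, noting that $\tau^2\le\pi^+$. This proves (a) at the grid points of Lemma 2. Lemma 2(b) extends it to $\mathcal B_n$, since $\gamma^2$ and $\pi^\pm(\lambda)$ change by $O(n^{1-A})$ within a grid cell.

For (b), Lemma 1 gives $\lambda f\Delta\to K(0)^d-R_K^d$ uniformly on $\mathcal I$. The complement of $\mathcal I$ contributes $O(\gamma/\lambda)$ to $\int\bar q_k\bar w\nu f\Delta$. Finally, $n^{\varepsilon-2/5}\tau=o(1/\lambda)$, and the other terms of $r_n$ are treated as in (8). ∎

**Theorem 2.** *Proof* Use the process (3), for which $\nu(u)=\psi(u_2)$ for both estimators. We choose $J$ first and then take $g_0$ small depending on $J$.

*Step 1: reduction to one integral.* The law of $X$ is invariant under the reflection $u\mapsto(1-u_1,\dots,1-u_d)$, which changes the sign of $\nu$. Since $K$ is symmetric, every $b_k$ is odd about $1/2$.

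For $k\ge3$ we have $f_{1k}=1$, so $q_k=1$ and $\beta_k=0$. For $k=2$ we have $q_2=1+\vartheta\psi\int\omega\psi$, and $\int\omega\psi\to\psi(x)>0$ uniformly in $h$. Write $\psi_g=K_g*\psi$. By (7),

$$-\sum_k\beta_k=\vartheta\Big(\int\omega\psi\Big)(S+T), \tag{9}$$

where

$$S=\int\psi^2-\int\Omega,\qquad T=\int\Omega\Delta,\qquad\Omega(u)=\psi_{g_2}(u_2)\psi(u_2)\bar w(u)f(u).$$

*Step 2: the smoothing term.* Let $g_0\le1/16$. Then $e_l=1$ wherever $\psi$ or $\psi_{g_l}$ is nonzero. Consequently

$$\bar f=(1+F)\prod_le_l,\qquad F=\vartheta\psi_{g_2}(u_2)\sum_{l\ne2}\psi_{g_l}(u_l).$$

Since $f_{-2}=1$, we have $\bar f_{-2}=\prod_{l\ne2}e_l$. Thus $\bar w=1/(1+F)$ wherever $\psi(u_2)\ne0$. Taylor's theorem gives

$$\psi_g=\psi+\tfrac12\mu_Kg^2\psi''+O(g^4),\qquad 1+F=f+\tfrac12\mu_K\sum_lg_l^2\partial_l^2f+O(\gamma^4).$$

Therefore

$$S=\frac{\mu_K}2\Big\{g_2^2\int\psi'^2+\sum_lg_l^2Q_l\Big\}+O(\gamma^4),\qquad Q_l=\int\psi(u_2)^2\,\frac{\partial_l^2f}{f}\,du .$$

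The constants in these remainders may depend on $J$. For $l\ne2$, integration by parts in $u_l$ yields

$$Q_l=\int\psi(u_2)^2\Big(\frac{\partial_lf}f\Big)^2du\ge\Big(\frac89\Big)^2\vartheta^2\int\psi^4\int\psi'^2 .$$

For $l=2$, fix the other coordinates and put $\xi=\vartheta\sum_{l\ne2}\psi(u_l)$ and $G(t)=t^2\xi/(1+t\xi)$. The integral over $u_2$ is

$$\int G(\psi)\psi''=-\int G'(\psi)\psi'^2.$$

Since $|\xi|\le1/8$, we have $|G'|\le2/7+1/49<1/2$ on $[-1,1]$. Hence $Q_2\ge-\frac12\int\psi'^2$. It follows that, for $g_0$ small,

$$S\ge c_3J^2\gamma^2,$$

with $c_3>0$ independent of $J$.

*Step 3: the sparse window term.* If $g_0<1/(2J)$, then $\psi_{g_2}\psi\ge0$, so $0\le\Omega\le2$. For $g_0$ small we also have $\int_{\mathcal I}\Omega\ge\frac12\int\psi^2$.

For type III, Lemma 1 immediately gives $T\ge c\pi^-$. For types I and II it gives constants $c_4,C_4>0$, independent of $J$, such that

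$$T\ge c_4\pi^--\frac{C_4\gamma}{1+\lambda}\ge\frac{c_4}2\pi^--\frac{C_4^2}{2c_4}\gamma^2 .$$

The second inequality uses $\pi^-\ge(1+\lambda)^{-2}$. Choose $J$ with $c_3J^2\ge C_4^2/c_4$. Then, for all three types, (9) is at least $c(\gamma^2+\pi^-)$.

*Step 4: the remainder.* Take $M=\max(2,\kappa^{-2})$, so that $\tau^M\le\pi^-$. Take $\varepsilon=\min\{1/50,1/(10M)\}$. By (8),

$$r_n\le n^{-\varepsilon}(\gamma^2+\pi^-)+3n^{-2/5-1/(10M)}.$$

Lemma 2 now proves the theorem for any $\eta<1/(10M)$. ∎

**Corollary 2.** *Proof* The claims about the oracle property follow from Theorems 1(a) and 2. It remains to treat $m_1^O$.

Local linear weights reproduce linear functions. Using Taylor's theorem, and (12) below with the grid of Lemma 2, we obtain uniformly in $h=tn^{-1/5}$, $t\in[c_1,c_2]$,

$$m_1^O-m_1(x)=\tfrac12h^2\mu_Hm_1''(x)+\frac{n^{-2/5}\zeta_n(t)}{f_1(x)}+o_p(n^{-2/5}),$$

where $\zeta_n(t)=n^{-3/5}\sum_iH_h(X_{i1}-x)\epsilon_i$.

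Because $H$ is Lipschitz with compact support, $E\{\zeta_n(t)-\zeta_n(t')\}^2\le C(t-t')^2$. By Kolmogorov's criterion, $\zeta_n$ is tight in $C[c_1,c_2]$. We may therefore replace $\hat h$ by $h_n$ and apply Lyapunov's central limit theorem. Tightness also shows that

$$\sup_h|m_1^O-m_1(x)|=O_p(n^{-2/5}). \tag{10}$$

∎

**Corollary 1.** *Proof* For the bandwidths in (a), $\gamma^2+\pi^+=O(\rho_n)$. Moreover, $\rho_n=o(n^{-2/5})$ exactly when $d<d^*$. Now apply Theorem 1(a).

For (b), note that $\lambda\le n\gamma^d$. Suppose that $\gamma^2\le c'\rho_n$ for a small $c'>0$. For type I this gives $\lambda\le\rho_n^{-1}$, and for type II it gives $\lambda\le\rho_n^{-1/2}$. For type III it gives $\lambda\le c'^{d/2}\log n$, so that $\pi^-\ge n^{-1/d}$. Hence $\gamma^2+\pi^-\ge c\rho_n$ throughout $\mathcal B_n$.

Since $\rho_n\ge n^{-2/5}$ for $d\ge d^*$, Theorem 2 gives the first claim. For $d>d^*$ we have $\rho_n\ge n^{-1/3}$, and the second claim follows from (10). ∎

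**Lemma 1** *Let Assumptions 1-3 hold, with $g_0$ so small that $g_0\max_{l,l'}\sup|\partial_l\partial_{l'}f|\le1$. The constants below depend only on $d$, $K$, $b_f$ and $B_f$.*

*(a) For types I and II, $|\Delta|\le C/(1+\lambda)$ on $[0,1]^d$. On $\mathcal I$,*

$$c\,\pi^--\frac{C\gamma}{1+\lambda}\le\Delta\le C\pi^++\frac{C\gamma}{1+\lambda},$$

*and $\lambda f\Delta\to K(0)^d-R_K^d$ uniformly as $\gamma\to0$ and $\lambda\to\infty$.*

*(b) For type III, $\frac12e^{-\lambda/\kappa}\le\Delta\le e^{-\kappa\lambda}$ on $[0,1]^d$, for some $\kappa\in(0,1)$.*

*Proof* Condition on one observation being at $u$, and relabel the others $1,\dots,N$, where $N=n-1$. Let

$$a_i=\prod_lK\Big(\frac{X_{il}-u_l}{g_l}\Big),$$

and let $a_i^-$ be the same product without the $k$th factor. Put $a_0=K(0)^d$, $a_0^-=K(0)^{d-1}$ and $Z_N=\sum_{i=1}^Na_i$. Write $a=a_N$, $a^-=a_N^-$ and $Z=Z_N-a$. The weight at $u$ and its target are

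$$\hat w=g_k\frac{a_0^-+\sum_{i=1}^Na_i^-}{a_0+Z_N},\qquad\bar w=g_k\frac{Ea^-}{Ea}.$$

The summands are bounded, and both $Ea$ and $P(a>0)$ are of exact order $\lambda/n$, uniformly in $u$. Chernoff's bound gives $P(Z\le EZ/2)\le e^{-c\lambda}$. Together with Jensen's inequality, this shows that for fixed $t>0$ and $p\ge1$,

$$E(t+Z)^{-p}\asymp(1+\lambda)^{-p}. \tag{11}$$

(a) By exchangeability,

$$E\hat w=g_kE\frac{a_0^-}{a_0+Z_N}+g_kN\,Ea^-\,E\frac1{a_0+Z}-g_kN\,E\frac{aa^-}{(a_0+Z)(a_0+Z_N)} .$$

By (11) the first and last terms are $O(\gamma/(1+\lambda))$. The middle term is $\bar w\,NE\{a/(a_0+Z)\}$.

Exchangeability also gives $P(Z_N>0)=NE\{a/(a+Z)\}$, with the convention $0/0=0$. Insert into this the identity

$$\frac a{a+Z}=\frac a{a_0+Z}+\frac{a(a_0-a)}{(a_0+Z)^2}+\frac{a(a_0-a)^2}{(a_0+Z)^2(a+Z)} .$$

We obtain $\Delta=T_0+T_1+T_2+O(\gamma/(1+\lambda))$, where

$$T_0=P(Z_N=0),\qquad T_1=N\,E\{a(a_0-a)\}\,E(a_0+Z)^{-2},\qquad T_2=N\,E\frac{a(a_0-a)^2}{(a_0+Z)^2(a+Z)} .$$

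Clearly $1-C\lambda\le T_0\le e^{-c\lambda}$ and $|T_1|\le C/(1+\lambda)$. Since $a_0+Z_N\le C(a_0+Z)$, one more use of exchangeability gives

$$0\le T_2\le CN\,E\Big\{\frac a{Z_N}(a_0+Z_N)^{-2}\Big\}\le C\,E(a_0+Z_N)^{-2}\le C(1+\lambda)^{-2}.$$

This proves the bound on $[0,1]^d$.

Now let $u\in\mathcal I$. By a change of variables, the symmetry of $K$ and the condition on $g_0$,

$$E\{a(a_0-a)\}=\frac\lambda n\big[\{K(0)^d-R_K^d\}f(u)+O(\gamma)\big].$$

The product kernel is continuous, so it takes values strictly between $0$ and $a_0$ on a set of positive measure. Hence $E\{a(a_0-a)^2\}\ge c\lambda/n$. By (11), $T_2\ge c\lambda(1+\lambda)^{-3}$, and therefore $T_0+T_2\asymp(1+\lambda)^{-2}$.

For type II, $T_1=O(\gamma/(1+\lambda))$. For type I, $T_1$ is a term of exact order $\lambda(1+\lambda)^{-2}$, which is positive, plus $O(\gamma/(1+\lambda))$. This gives the two-sided bound on $\mathcal I$.

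Finally, as $\gamma\to0$ and $\lambda\to\infty$, $Z/\{\lambda f(u)\}\to1$ in mean square, uniformly on $\mathcal I$. By (11) with $p=4$, $\{\lambda f(u)\}^2E(a_0+Z)^{-2}\to1$. The stated limit follows.

(b) Let $p=P(a>0)$ and $p'=P(a^->0)$. Let $N_1\le N_2$ count the indices $1\le i\le N$ with $a_i>0$ and with $a_i^->0$, respectively. Then

$$\frac{\hat w}{\bar w}=\frac p{p'}\cdot\frac{1+N_2}{1+N_1}.$$

If $B$ is binomial with parameters $N-1$ and $p$, then $E(1+B)^{-1}=\{1-(1-p)^N\}/(Np)$. By exchangeability,

$$E\frac{N_2-N_1}{1+N_1}=N(p'-p)\,E\frac1{1+B}=\frac{p'-p}p\{1-(1-p)^N\}.$$

Thus, exactly,

$$\Delta=(1-p/p')(1-p)^N.$$

For $g_0$ small, $p\le p/p'\le Cg_k\le1/2$. Since $Np\asymp\lambda$, the claim follows. ∎

In the last lemma we use the stochastic domination notation of Erdős et al. (2013). We write $U\prec V$ if, for all $\varepsilon,D>0$, $P(|U|>n^\varepsilon V)\le n^{-D}$ for large $n$, uniformly in the bandwidths and in any other indices. By the union bound, polynomially many such bounds hold simultaneously.

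**Lemma 2** *Let Assumptions 1-3 hold and put $\theta=\gamma^{1/2}+\tau$.*

*(a) $\hat m_1-m_1^O+\sum_{k\ge2}\beta_k\prec n^{-1/2}+n^{-2/5}\theta$.*

*(b) Take a product grid in $\mathcal B_n$ that includes the endpoints, has spacing at most $n^{-A}$ and has polynomially many points, with $A$ a large constant. With probability tending to one, every point of $\mathcal B_n$ lies in a grid cell having a vertex at which $\hat m_1-m_1^O$ differs from its value at that point by at most $1/n$.*

*Proof* We use the following consequence of Theorem 2 of Boucheron et al. (2005). Let $U$ be a function of independent variables $X_1,\dots,X_n$. Let $U_i'$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Then, for $p\ge2$,

$$\|U-EU\|_p\le C\sqrt p\,\Big\|\sum_i(U-U_i')^2\Big\|_{p/2}^{1/2}.$$

Suppose that $|U|\le n^C$ and $\sum_i(U-U_i')^2\prec v^2$ for a nonrandom $v\ge n^{-C}$. Markov's inequality with $p$ large then gives $U-EU\prec v$. The statistics to which we apply this are polynomially bounded because $K(0)>0$.

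*Step 1: counts and weights.* Simultaneously for all axis-parallel boxes $Q$, the number of observations in $Q$ is $\prec1+n|Q|$. This follows from Chernoff's bound after rounding $Q$ outward to the lattice $n^{-1}\mathbb Z^d$.

Let $a_{ij}=\prod_lK((X_{il}-X_{jl})/g_l)$, and let $a_{ij}^-$ omit the $k$th factor. Put $A_j=\sum_ia_{ij}$ and $A_j^-=\sum_ia_{ij}^-$, so that $\hat w_{kj}=g_kA_j^-/A_j$. Since $A_j\ge K(0)^d$, Chernoff's bound gives $1/A_j\prec1/(1+\lambda)$. Also $A_j^-\prec1+\lambda/g_k$. Hence $\hat w_{kj}\prec1$. The same bounds hold if one other observation is deleted.

Let $I_i=1(|X_{i1}-x|\le h)$. By Bernstein's inequality the sample versions of $t_r$ have error $\prec(nh)^{-1/2}$. Therefore

$$|\omega(X_{i1})|\le CI_i/h,\qquad s_i-\omega(X_{i1})/n\prec(nh)^{-3/2}I_i . \tag{12}$$

Note also that $ng_k\ge n^{1/2}$ and $nhg_k\ge1$ for large $n$.

*Step 2: deleting one observation.* Write $P=P_k[\nu]$. A superscript $(i)$ indicates that observation $i$ is deleted while the normalizing factor $1/n$ is kept. For $j\ne i$,

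$$\hat w_{kj}-\hat w_{kj}^{(i)}=\frac{g_ka_{ij}^--\hat w_{kj}^{(i)}a_{ij}}{A_j}\prec\frac{g_ka_{ij}^-+a_{ij}}{1+\lambda}.$$

The observations $j$ with $|X_{jk}-z|\le g_k$ and $a_{ij}^->0$ lie in a box of volume at most $2^d\lambda/n$. Their number is thus $\prec1+\lambda$. None of them has $a_{ij}>0$ unless $|X_{ik}-z|\le2g_k$. Adding the term $j=i$, we obtain, simultaneously for all $z$,

$$P(z)-P^{(i)}(z)\prec\frac1n+\frac{1(|X_{ik}-z|\le2g_k)}{ng_k}\le2n^{-1/2}. \tag{13}$$

*Step 3: size of the pilot error.* Apply (13) to the original sample and to the sample with $X_i$ replaced by $X_i'$. For fixed $z$ this gives

$$\sum_i\{P(z)-P_i'(z)\}^2\prec(ng_k)^{-1}\le n^{-1/2}.$$

Hence $P(z)-EP(z)\prec n^{-1/4}$, and by (13) also $P^{(i)}(z)-EP(z)\prec n^{-1/4}$. Since $P^{(i)}$ is independent of $X_i$, we may put $z=X_{ik}$ in the last bound.

By (6), $\bar wf=\{f_{-k}+O(\gamma)\}/e_k$. By (2), (7) and Lemma 1, $b_k$ is therefore bounded everywhere and is $O(\gamma+\tau)$ on $[2g_k,1-2g_k]$. Let $\delta=P-\nu_k$. Since $n^{-1/4}\le\gamma^{1/2}$, we conclude that

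$$\delta(X_{ik})\prec r(X_{ik}),\qquad r(z)=\theta+1\{z\notin[2g_k,1-2g_k]\}.$$

The counting bound and $g_k\le\theta^2$ give

$$\sum_iI_i\,r(X_{ik})^2\prec nh\theta^2. \tag{14}$$

*Step 4: averaging over the second stage.* Let $U=n^{-1}\sum_j\omega(X_{j1})\delta(X_{jk})$. The number of $j$ with $I_j=1$ is $\prec nh$. The number of those that also satisfy $|X_{jk}-X_{ik}|\le2g_k$ is $\prec nhg_k$. By (12) and (13),

$$U-U^{(i)}\prec\frac{I_i\,r(X_{ik})}{nh}+\frac1n .$$

The same bound holds for $U_i'-U^{(i)}$ with $X_i'$ in place of $X_i$. Applying (14) to both $(X_i)$ and $(X_i')$ gives

$$\sum_i(U-U_i')^2\prec\frac{\theta^2}{nh}+\frac1n.$$

Thus $U-EU\prec n^{-2/5}\theta+n^{-1/2}$.

Next, $EU=E\{\omega(X_{11})\delta(X_{1k})\}$ and $E|\omega(X_{11})|\le C$. By (13), replacing $\delta$ by $\delta^{(1)}$ changes this expectation by $O(n^{\varepsilon-1/2})$, for any $\varepsilon>0$. By independence, the new expectation is $\int q_kE\delta^{(1)}$. By (13) again, this equals $\beta_k+O(n^{\varepsilon-1/2})$.

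Finally, (12), (14) and the Cauchy-Schwarz inequality give $\sum_is_i\delta(X_{ik})-U\prec n^{-2/5}\theta$. Altogether,

$$\sum_is_i\delta(X_{ik})-\beta_k\prec n^{-1/2}+n^{-2/5}\theta. \tag{15}$$

*Step 5: noise and centering.* Since $\sum_is_i=1$, for 2S2 we have

$$\hat m_1-m_1^O=\alpha-\bar y-\sum_{k\ge2}\sum_is_i\big\{\delta_k(X_{ik})+P_k[\epsilon](X_{ik})+(\alpha-\bar y)P_k[1](X_{ik})\big\}.$$

For 2S1 the same identity holds with $P_k[1]$ replaced by $1$. For any vector $v$,

$$\sum_is_iP_k[v](X_{ik})=\frac1n\sum_j\hat q(X_{jk})\,\hat w_{kj}\,v_j,\qquad \hat q(z)=\sum_is_iK_{g_k}(z-X_{ik}).$$

By Step 1, $\sup_z|\hat q(z)|\prec1$. The sum is therefore $\prec1$ for $v=1$. For $v=\epsilon$ it is $\prec n^{-1/2}$, by the Marcinkiewicz-Zygmund inequality conditional on the regressors. Likewise $\bar y-\alpha\prec n^{-1/2}$. With (15), this proves (a).

*Step 6: the grid.* The sample versions of $t_r$ are Lipschitz in $h$ with a constant polynomial in $n$. By Step 1, the local linear denominator is then bounded away from zero for all $h$ in the range, with probability tending to one. On this event, and when $\max_i|y_i|\le n$, the difference $\hat m_1-m_1^O$ is Lipschitz in $h$ with constant $n^C$. For types I and II the same is true in $g$, because $A_j\ge K(0)^d$ and $g_l\ge n^{-1/2}$. Taking $A>C+2$ proves (b) for these types.

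For type III, the factor $g_k$ cancels in $P_k$. The estimator then depends on $g$ only through the indicators $1(|X_{il}-X_{jl}|\le g_l)$. For each $l$, the probability that two of the distances $|X_{il}-X_{jl}|$, $i<j$, lie within $n^{-A}$ of each other is $O(n^{4-A})$. Outside this event, each grid interval contains at most one distance. The indicators at any $g_l$ then coincide with those at one endpoint of its interval. Taking also $A>4$ completes the proof. ∎

## References

1. Boucheron, S., O. Bousquet, G. Lugosi and P. Massart, 2005, Moment inequalities for functions of independent random variables, Annals of Probability, 33, 514-560.

2. Buja, A., T. Hastie and R. Tibshirani, 1989, Linear smoothers and additive models, Annals of Statistics, 17, 453-555.

3. Cattaneo, M.D., R.K. Crump and M. Jansson, 2013, Generalized jackknife estimators of weighted average derivatives, Journal of the American Statistical Association, 108, 1243-1256.

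4. Cattaneo, M.D. and M. Jansson, 2018, Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency, Econometrica, 86, 955-995.

5. Chao, M.T. and W.E. Strawderman, 1972, Negative moments of positive random variables, Journal of the American Statistical Association, 67, 429-431.

6. Delyon, B. and F. Portier, 2016, Integral approximation by kernel smoothing, Bernoulli, 22, 2177-2208.

7. Erdős, L., A. Knowles and H.-T. Yau, 2013, Averaging fluctuations in resolvents of random band matrices, Annales Henri Poincaré, 14, 1837-1926.

8. Hengartner, N.W. and S. Sperlich, 2005, Rate optimal estimation with the integration method in the presence of many covariates, Journal of Multivariate Analysis, 95, 246-272.

9. Horowitz, J., J. Klemelä and E. Mammen, 2006, Optimal estimation in additive regression models, Bernoulli, 12, 271-298.

10. Ichimura, H. and O. Linton, 2005, Asymptotic expansions for some semiparametric program evaluation estimators, in D.W.K. Andrews and J.H. Stock eds., Identification and Inference for Econometric Models, Cambridge University Press: Cambridge.

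11. Jones, M.C., S.J. Davies and B.U. Park, 1994, Versions of kernel-type regression estimators, Journal of the American Statistical Association, 89, 825-832.

12. Kim, W., O. Linton and N. Hengartner, 1999, A computationally efficient oracle estimator for additive nonparametric regression with bootstrap confidence intervals, Journal of Computational and Graphical Statistics, 8, 278-297.

13. Linton, O., 1997, Efficient estimation of additive nonparametric regression models, Biometrika, 84, 469-473.

14. Linton, O. and J.P. Nielsen, 1995, A kernel method of estimating structured nonparametric regression based on marginal integration, Biometrika, 82, 93-100.

15. Mammen, E., O. Linton and J.P. Nielsen, 1999, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions, Annals of Statistics, 27, 1443-1490.

16. Martins-Filho, C. and K. Yang, 2004, Finite sample performance of backfitting, marginal integration and two stage estimators under common bandwidth selection criterion, working paper, Oregon State University. A revised version appeared in the Journal of Nonparametric Statistics in 2007; theorem and table numbers refer to the working paper.

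17. Stone, C.J., 1985, Additive regression and other nonparametric models, Annals of Statistics, 13, 689-705.
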